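# Near-Optimal Regret Minimization in Adversarial Lipschitz MDPs with Substitute Values

Claude

*Autonomous unpublished manuscript*

**Abstract.** Markov Decision Processes (MDPs) with adversarial losses, unknown transitions and bandit feedback are now well understood in the tabular and linear cases. For continuous spaces with Wasserstein-Lipschitz dynamics, the optimal regret rate has been known only for losses that do not change. The obstacle is that the policies played by a no-regret learner need not have Lipschitz value functions. In this paper, those value functions are replaced by Lipschitz Substitute Values (LSVs), which resemble the substitute values used in counterfactual regret minimization. The resulting algorithm, LSV with Bootstrapping (LSV-B), never evaluates a policy. For any fixed horizon and state-action dimension $d\ge2$, it is proven to have expected regret $\tilde O(T^{(d+1)/(d+2)})$ over $T$ episodes against an oblivious adversary. This rate is optimal up to logarithmic factors even for stochastic losses.

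**Index Terms.** Online Learning, Adversarial MDPs, Lipschitz MDPs, Substitute Values, Optimal Transport.

## I. Introduction

An adversarial MDP has fixed dynamics and a loss function that changes arbitrarily between episodes [3]. This paper considers unknown dynamics and bandit feedback, so the learner sees only its own trajectories and the losses along them. States and actions are continuous. The only structure is that nearby state-action pairs have nearby losses, and next-state distributions that are close in Wasserstein distance. This standard model includes all deterministic Lipschitz systems on bounded Euclidean domains.

When the loss is fixed, Q-learning on a grid of width $\varepsilon$ attains the optimal rate $T^{(d+1)/(d+2)}$ [11], [12]. The analysis works because it only needs the optimal value function, which is Lipschitz.

Algorithms for adversarial losses need more. They evaluate the policies they play, or they control the visitation probabilities of those policies. A good policy may switch actions across a distance $\varepsilon$. Its value under the loss of one episode can then jump by a constant across that distance. Rounding to a grid does not reduce the problem to a tabular one either. Under the map $s\mapsto s+\varepsilon/2$, two states in one cell move to different cells with certainty, so their rounded transitions are at total variation distance one.

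Liu, Li and Togelius [1] faced a related difficulty in imperfect information games, where cumulative regrets are hard to approximate. They replaced them by the substitute values of Brown and Sandholm [2], recomputed at every iteration from an average strategy by bootstrapping. Their analysis rests on a regret identity that holds for *arbitrary* state values. Here, a similar identity leaves the freedom to make the values Lipschitz.

The learner runs exponential weights separately at each step of the horizon. This produces a *plan*, a list of state-action distributions that need not be consistent with the dynamics. Lipschitz substitute values charge the plan for its inconsistency. The charge is large enough to pay for converting the plan into a real policy.

The paper makes three contributions:

- A way to learn substitute values is given that needs about one trajectory per grid cell in each update.
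- It is shown that a slowly changing plan can be followed in the real MDP while only a fraction $\tilde O(\varepsilon)$ of the episodes is spent on training.
- The minimax regret of adversarial Lipschitz MDPs with fixed horizon and $d\ge2$ is determined to be $\tilde\Theta(T^{(d+1)/(d+2)})$.

Section II reviews related work and Section III fixes notation. Section IV revisits substitute values. Sections V and VI build the algorithm, Section VII gives lower bounds, and Section VIII concludes. All proofs are in the appendices.

## II. Related Work

For tabular adversarial MDPs, $\sqrt T$ regret was obtained with known transitions in [4] and with unknown transitions in [5], [10]. Li and Tsuchiya [6] and Zhang [7] recently reached the minimax rate. Levy et al. [8] gave a model-free algorithm within a factor $\sqrt H$ of it. Efficient $\sqrt T$ algorithms are also known for linear MDPs [8], [9]. In these models, the transition operator maps *every* bounded function into a small class. A Wasserstein-Lipschitz kernel has no such property, since deterministic dynamics smooth nothing.

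For metric MDPs with fixed losses, the rate $T^{(d+1)/(d+2)}$ is due to Song and Sun [11] and Sinclair et al. [12], with instance-dependent refinements in [13]. Model-based methods attain $T^{2d/(2d+1)}$ [15] and, for state dimension $d_S>2$, $T^{1-1/(d+d_S)}$ [14]. With adversarial losses, the optimal rate is known for horizon one, that is, for Lipschitz bandits and contextual bandits [17], [18]. We know of no earlier regret bound for the multi-step problem studied here.

Several tools are borrowed. Treating values as multipliers for flow constraints is the basis of primal-dual planning with a simulator [20]. The imitation routine combines game-theoretic apprenticeship learning [21] with step-by-step distribution matching [22]. The sampling bound is Dudley's chaining argument [23]. Rebuilding at dyadic times is the logarithmic method of Bentley and Saxe [24]. Randomizing time slots within a block is a standard device against oblivious adversaries [25].

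## III. Notations and Background

### A. Adversarial Lipschitz MDPs

The state space $S$ and the action space $A$ are compact metric spaces of diameter at most one. The space $X=S\times A$ carries the maximum of the two metrics, denoted by $\rho$. The integral of $f$ against a signed measure $\xi$ is written $\langle\xi,f\rangle$. If $\xi$ has total mass zero, let
$$\|\xi\|=\sup\{\langle\xi,f\rangle: f\text{ is 1-Lipschitz}\}.$$
For distributions $p,p'$, Kantorovich duality says that $\|p-p'\|$ is the least expected distance under a coupling of $p$ and $p'$. In particular, it is at most one. The state marginal of a distribution $p$ on $X$ is $\operatorname{st}(p)$.

An episode has $H$ steps. The first state has unknown law $P_0$. At step $h$, the learner sees $s_h$ and picks $a_h$, and the next state is drawn from the unknown kernel $P_h(s_h,a_h)$. Loss functions $\ell_{t,h}:X\to[0,1]$ are fixed in advance. In episode $t$, the learner observes a number in $[0,1]$ with mean $\ell_{t,h}(s_h,a_h)$, with independent noise or none.

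Let $q^\pi_h$ be the law of $(s_h,a_h)$ under a policy $\pi$. The regret is
$$R_T=\mathbb E\sum_{t,h}\ell_{t,h}(s_{t,h},a_{t,h})-\inf_\pi\sum_{t,h}\langle q_h^\pi,\ell_{t,h}\rangle .$$
The infimum is over all measurable policies, with no continuity requirement.

**Assumption 1.** For a known $L\ge1$, every $\ell_{t,h}$ is $L$-Lipschitz, and $\|P_h(x)-P_h(x')\|\le L\rho(x,x')$.

Thus $P_hf$ is $L$-Lipschitz whenever $f$ is 1-Lipschitz, and $\|\xi P_h\|\le L\|\xi\|$.

**Assumption 2.** There are known $c_0\ge1$ and $d\ge2$ such that, for each $r\in(0,1]$, the learner has $r$-nets $S_r$ and $A_r$ with $|S_r||A_r|\le c_0r^{-d}$.

For $S=[0,1]^{d_S}$ and $A=[0,1]^{d_A}$ with the sup metric and $d_S,d_A\ge1$, this holds with $c_0=1$ and $d=d_S+d_A$.

The following parameters are used throughout. Let $n(J)=2^J\lceil4c_0J^22^{J(d-1)}\rceil$, and let $J$ be the largest positive integer with $4^{J+1}n(J)\le T$. If there is none, the main bound is trivial and the learner may act arbitrarily. Set
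$$\varepsilon=2^{-J},\qquad n=n(J),\qquad K=\lceil T/(4n)\rceil,\qquad \Gamma=\varepsilon\sqrt n.$$
Then
$$K\ge\varepsilon^{-2},\qquad T\le4nK\le2T.\tag{1}$$
The grid is $\hat X=S_\varepsilon\times A_\varepsilon$, and its size is $N\le n$. Rounding to the grid is written $[\cdot]$. All ties are broken by fixed measurable rules.

### B. Two Online Learning Bounds

*Exponential weights* [26]. Suppose that the losses $\hat y^k$ of $N$ experts lie in an interval of length $B$, and that $\mu^k\propto\exp(-\eta\sum_{i<k}\hat y^i)$. Over $K$ rounds, every distribution $p$ satisfies
$$\sum_k\langle\mu^k-p,\hat y^k\rangle\le\frac{\ln N}{\eta}+\frac{\eta B^2K}{8}.\tag{2}$$

*Projected gradient ascent* [27]. Let $\Theta$ be a closed convex subset of the Euclidean ball of radius $\Gamma$, with $0\in\Theta$, and let $|\zeta_i|_2\le2$. Start at $\theta_1=0$ and use step size $\Gamma/(2\sqrt m)$. Then
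$$\max_{\theta\in\Theta}\sum_{i=1}^m\theta\cdot\zeta_i\le\sum_{i=1}^m\theta_i\cdot\zeta_i+2\Gamma\sqrt m.\tag{3}$$

### C. Sampling in Wasserstein Distance

**Lemma 1.** (a) There are a map $\phi$ from $\hat X$ to a Euclidean unit ball, and a polytope $\Theta\ni0$ inside the ball of radius $\Gamma$, with the following property. Up to additive constants, the functions $\theta\cdot\phi$ with $\theta\in\Theta$ are exactly the restrictions to $\hat X$ of the 1-Lipschitz functions on $X$.

(b) Let $z_1,\dots,z_m$ be random points of $\hat X$, and let $p_i$ be the law of $z_i$ given the earlier points. For any fixed probability vector $w$,
$$\mathbb E\Big\|\sum_iw_i(\delta_{z_i}-p_i)\Big\|\le\Gamma|w|_2 .$$
For points of $X$ or of $S$, the bound holds with an extra $2\varepsilon$.

The proof is in Appendix A. By (b), $n=\tilde O(\varepsilon^{-d})$ samples determine a distribution to accuracy $3\varepsilon$. The same accuracy in total variation on the grid would take about $\varepsilon^{-d-2}$ samples, which is the learner's entire budget.

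## IV. Revisiting Substitute Values

A *plan* is a tuple $\mu=(\mu_1,\dots,\mu_H)$ of distributions on $\hat X$. Its *residual* and its *defect* at step $h$ are
$$\Delta_h(\mu)=\mu_{h-1}P_{h-1}-\operatorname{st}(\mu_h),\qquad D_h(\mu)=\|\Delta_h(\mu)\|\le1,$$
where $\mu_0P_0$ means $P_0$. The residual is affine in $\mu$.

Take any bounded measurable functions $u_1,\dots,u_H$ on $S$, called substitute values, and let $u_{H+1}=0$. For losses $\ell_1,\dots,\ell_H$, define the *substitute advantage*
$$y_h(s,a)=\ell_h(s,a)+P_hu_{h+1}(s,a)-u_h(s).\tag{4}$$

**Lemma 2.** For every plan $\mu$, every policy $\pi$ and all substitute values,
$$\sum_h\langle\mu_h-q^\pi_h,\ell_h\rangle=\underbrace{\sum_h\langle\mu_h-q_h^\pi,y_h\rangle}_{\textbf{Term}_1}-\underbrace{\sum_h\langle\Delta_h(\mu),u_h\rangle}_{\textbf{Term}_2}.$$

This is the MDP counterpart of [1, Lemma 3], extended to plans. The same telescoping underlies potential-based shaping [19]. It is proven in Appendix A.

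Since a plan has no constraints across steps, one exponential weights learner per step controls $\textbf{Term}_1$. The substitute values remain free. If $u_h$ maximizes $\langle\Delta_h(\mu),u_h\rangle$ among $\Lambda_h$-Lipschitz functions, then $\textbf{Term}_2=\sum_h\Lambda_hD_h(\mu)$.

This choice has two effects. The advantage $y_h$ is Lipschitz, so it can be estimated from nearby samples. Also, the regret acquires a negative multiple of each defect, which can absorb other errors proportional to the defects. We never need to show that the defects are small.

## V. A New Way to Play a Plan

### A. Imitating a Fixed Plan

Playing the conditional action distribution of $\mu_h$ is not enough. That distribution may vary sharply between cells, so a small displacement of the states can change the actions completely. Algorithm 1 instead trains each step on the states that really arrive there.

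---

**Algorithm 1: Imitate$(\mu,m)$**

For $h=1,\dots,H$:

1. Run $m$ episodes, using $\pi_1,\dots,\pi_{h-1}$ and arbitrary actions afterwards. Let $s_1,\dots,s_m$ be the states reached at step $h$.
2. Set $\theta_1=0$. For $i=1,\dots,m$:
   - Let $\sigma_i(s)=\arg\min_{a\in A_\varepsilon}\theta_i\cdot\phi([s],a)$.
   - Let $z_i=([s_i],\sigma_i(s_i))$ and $\zeta_i=\phi(z_i)-\langle\mu_h,\phi\rangle$.
   - Let $\theta_{i+1}$ be the projection of $\theta_i+\Gamma\zeta_i/(2\sqrt m)$ onto $\Theta$.
3. Let $\pi_h$ play $\sigma_i(s)$ for a uniformly random $i$.

Return the Markov policy $\pi$.

---

**Lemma 3.** Imitate$(\mu,m)$ uses $Hm$ episodes, and its output satisfies
$$\mathbb E\|q_h^\pi-\mu_h\|\le\sum_{g\le h}L^{h-g}\Big(D_g(\mu)+2\varepsilon+\frac{3\Gamma}{\sqrt m}\Big).$$

### B. Following a Moving Plan

Time is divided into blocks $k=0,\dots,K-1$, each with $4n$ episodes of play. The plan $\mu^k$ is determined before block $k$, and it will satisfy, entrywise,
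$$e^{-\varepsilon/8}\mu^k\le\mu^{k+1}\le e^{\varepsilon/8}\mu^k.\tag{5}$$
Imitating every plan to accuracy $\varepsilon$ would use a constant fraction of all episodes. So the plan is split into components. Heavy components change rarely and are imitated accurately. Light components change often and are imitated roughly.

Set $\mu^i=\mu^0$ for $i<0$. For $0\le j\le J$, define the average plans
$$\bar\mu^{k,j}=2^{-j}\sum_{i=k_j-2^j+1}^{k_j}\mu^i,\qquad k_j=2^j\lfloor k/2^j\rfloor .$$
Let $\alpha_0=\varepsilon$ and $\alpha_j=2^{j-1}\varepsilon$ for $1\le j\le J$. These weights sum to one, and $\alpha_J=1/2$. With $\lambda_j=\sum_{i\ge j}\alpha_i$, the components are
$$\xi^{k,j}=\frac{\lambda_j\bar\mu^{k,j}-\lambda_{j+1}\bar\mu^{k,j+1}}{\alpha_j}\quad(j<J),\qquad\xi^{k,J}=\bar\mu^{k,J}.\tag{6}$$

**Lemma 4.** Under (5), each $\xi^{k,j}$ is a plan that depends on $k$ only through $k_j$. Moreover, $\mu^k=\sum_j\alpha_j\xi^{k,j}$ and $\mu^k\le2\xi^{k,J}$.

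Let $\pi^{k,j}$ be the output of Imitate$(\xi^{k,j},\alpha_jn)$, called once at the start of block $k_j$. The number $\alpha_jn$ is an integer. Each call starts from scratch, so imitation errors do not accumulate over time. Define
$$e_h^{k,j}=\|q_h^{\pi^{k,j}}-\xi_h^{k,j}\|,\qquad \bar D_h=\frac1K\sum_k\mathbb ED_h(\mu^k),\qquad F_h=\sum_{g\le h}L^{h-g}(\bar D_g+8\varepsilon).$$

**Lemma 5.** Under (5), all calls to Imitate together use at most $2JH\varepsilon T$ episodes, and
$$\frac1K\sum_k\mathbb Ee_h^{k,J}\le F_h,\qquad\frac1K\sum_k\sum_j\alpha_j\mathbb Ee_h^{k,j}\le3JF_h .$$

Lemmas 3–5 are proven in Appendix B.

## VI. A New Algorithm for Adversarial Lipschitz MDPs

### A. Bootstrap Learning with LSVs

The Lipschitz constants are set backwards from $\Lambda_{H+1}=0$:
$$M_h=L(1+\Lambda_{h+1}),\qquad\Lambda_h=L\Lambda_{h+1}+8M_h+3JL.\tag{7}$$

In block $k$, the learner creates $4n$ labels, of which $4n\alpha_j$ carry the policy $\pi^{k,j}$. It plays the labels in uniformly random order. The $2n$ labels of $\pi^{k,J}$ are divided in advance into two batches of size $n$. Within a batch, label $i$ yields pairs $x_{i,h}=(s_{i,h},a_{i,h})$ and observed losses $c_{i,h}$. Trajectories are always indexed by label, not by time.

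For each batch and each $h$, take an optimal coupling between $\xi_h^{k,J}$ and the empirical law of $x_{1,h},\dots,x_{n,h}$, computed from these data alone. Write it as weights $\gamma_h(x,i)\ge0$ with
$$\sum_i\gamma_h(x,i)=1,\qquad\sum_x\xi_h^{k,J}(x)\gamma_h(x,i)=\frac1n .$$
Let $b_h(x)=\sum_i\gamma_h(x,i)\rho(x,x_{i,h})$ be the average distance from the grid point $x$ to its samples.

The *first batch* determines the substitute values. It predicts the states that the plan would lead to:
$$\hat\nu_1=\frac1n\sum_i\delta_{s_{i,1}},\qquad\hat\nu_{h+1}=\sum_{x,i}\mu_h^k(x)\gamma_h(x,i)\,\delta_{s_{i,h+1}}.$$
The LSV is
$$u_h^k=\Lambda_hf_h,\qquad f_h\in\arg\max\big\{\langle\hat\nu_h-\operatorname{st}(\mu_h^k),f\rangle:\ f:S\to[0,1]\text{ is 1-Lipschitz}\big\}.\tag{8}$$

The *second batch*, with its own $\gamma_h$ and $b_h$, gives an optimistic one-step bootstrap estimate. For $x=(s,a)\in\hat X$,
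$$\hat y_h^k(x)=\sum_i\gamma_h(x,i)\big(c_{i,h}+u^k_{h+1}(s_{i,h+1})\big)-M_hb_h(x)-u_h^k(s).\tag{9}$$

Let $\bar\ell^k_h$ be the average loss function over the $4n$ play episodes of block $k$. Let $y_h^k$ be the advantage (4) for $\bar\ell^k$ and $u^k$. Write $\mathbb E_k$ for expectation given everything before those episodes, and set $e_0^{k,J}=0$.

**Lemma 6.** Under (5), for all $k$, $h$ and $x\in\hat X$:

(a) $\mathbb E_k\langle\Delta_h(\mu^k),u_h^k\rangle\ge\Lambda_h\big(D_h(\mu^k)-4Le_{h-1}^{k,J}-20L\varepsilon\big)$;

(b) $\mathbb E_k\hat y_h^k(x)\le\mathbb E_ky_h^k(x)$;

(c) $\mathbb E_k\langle\mu_h^k,y_h^k-\hat y_h^k\rangle\le M_h\big(4e_h^{k,J}+12\varepsilon\big)$.

### B. LSV with Bootstrapping

---

**Algorithm 2: LSV-B**

Let $\eta=\varepsilon/(24\Lambda_1)$, and let each $\mu^0_h$ be uniform on $\hat X$. For $k=0,\dots,K-1$:

1. For every $j\le J$ such that $2^j$ divides $k$, compute $\pi^{k,j}=\text{Imitate}(\xi^{k,j},\alpha_jn)$. Keep the other policies.
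2. Play the $4n$ labels in uniformly random order.
3. Compute $u^k$ by (8) and $\hat y^k$ by (9).
4. Set $\mu_h^{k+1}(x)\propto\mu_h^k(x)\exp(-\eta\hat y_h^k(x))$ for every $h$.

Stop once $T$ episodes have been used.

---

By (7), $1+\Lambda_{h+1}\le M_h\le\Lambda_h\le\Lambda_1$. So $\hat y_h^k$ takes values in $[-2\Lambda_1,\Lambda_1]$, and the choice of $\eta$ guarantees (5).

**Theorem 1.** Under Assumptions 1 and 2, there is an absolute constant $C$ such that, for every $T\ge2$, LSV-B satisfies
$$R_T\le C\,HL(9L)^H(\ln T)^{5/2}\,c_0^{\frac1{d+2}}\,T^{\frac{d+1}{d+2}} .$$

Lemma 6 and Theorem 1 are proven in Appendix C. The errors at step $h$ depend on the defects at steps $g\le h$, while their cost depends only on $\Lambda_{h+1}$. This ordering lets the recursion (7) cancel every defect.

### C. Discussion

**Other spaces.** For a finite action set and $S=[0,1]^d$ with $d\ge2$, Theorem 1 applies with $c_0=|A|$. On cubes, replacing $\rho$ by $\rho^\beta$ with $0<\beta\le1$ covers Hölder losses and dynamics, at the rate $T^{(d+\beta)/(d+2\beta)}$.

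**Computation.** The couplings and (8) are finite linear programs, since a Lipschitz function on a finite set extends to the whole space. The projection onto $\Theta$ is a convex quadratic program. Given the nets, all of these have size polynomial in $T$.

**Relationship with Recursive CFR.** As in [1], the substitute values are not the values of any played policy. They are recomputed at every update from samples of an average strategy, and they enter through one-step bootstrap targets. The rule that selects them is different: [1] fixes the norm of the positive regrets, while (8) fixes a Lipschitz constant. Unlike Recursive CFR, LSV-B keeps cumulative scores inside its exponential weights.

**Relationship with primal-dual planning.** A planner with a simulator can query any pair, and only its final average must be nearly feasible [20]. Here, samples come from real trajectories, and each plan must be realized while its loss is in force. Section V supplies this missing step.

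## VII. Lower Bounds

**Proposition 1.** (a) Let $S=[0,1]^{d_S}$ and $A=[0,1]^{d_A}$, with $d_S,d_A\ge1$ and $d=d_S+d_A$. For every learner and all $H,L,T\ge1$, some instance with time-invariant mean losses has $R_T\ge T^{(d+1)/(d+2)}/56$.

(b) Let $S=A=[0,1]$, $H\ge3$ and $T\le L^{H-2}/4$. For every learner, some instance has $R_T\ge T/2$.

These facts are not new. Part (a) is the usual contextual bandit bound [18], and exponential dependence on the horizon is discussed in [16]. Appendix D gives short proofs for completeness. Part (b) shows that a factor exponential in $H$ is unavoidable when $L>1$. Part (a) and Theorem 1 give the following.

**Corollary 1.** For fixed $H$, $L$ and $d_S,d_A\ge1$, the minimax regret of adversarial Lipschitz MDPs with unknown transitions and bandit feedback is $\tilde\Theta(T^{(d+1)/(d+2)})$.

## VIII. Conclusion

With continuous states and actions, adversarial losses do not change the regret exponent of Lipschitz MDPs. The proof avoids the rough value functions of the played policies by using Lipschitz substitute values.

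The result has three limits. It bounds the expected regret against an oblivious adversary only. The factor $9^H$ remains when $L=1$, where Proposition 1(b) does not show it to be necessary. For covering dimension below two, such as one-dimensional states with finitely many actions, Theorem 1 must be used with $d=2$. It then gives $\tilde O(T^{3/4})$, which we do not claim is optimal.

## References

[1] W. Liu, B. Li, and J. Togelius, "Model-free neural counterfactual regret minimization with bootstrap learning," arXiv:2012.01870.

[2] N. Brown and T. Sandholm, "Strategy-based warm starting for regret minimization in games," *AAAI*, 2016.

[3] E. Even-Dar, S. Kakade, and Y. Mansour, "Online Markov decision processes," *Math. Oper. Res.*, 2009.

[4] A. Zimin and G. Neu, "Online learning in episodic Markovian decision processes by relative entropy policy search," *NeurIPS*, 2013.

[5] C. Jin, T. Jin, H. Luo, S. Sra, and T. Yu, "Learning adversarial Markov decision processes with bandit feedback and unknown transition," *ICML*, 2020.

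[6] M. Li and T. Tsuchiya, "Minimax optimal regret bound for adversarial MDPs with unknown transitions," arXiv:2611.36511.

[7] M. Zhang, "B²OMD: Near-optimal regret guarantee for adversarial MDPs with unknown transitions and bandit feedback," arXiv:2611.38473.

[8] O. Levy, A. Rosenberg, A. Cohen, and Y. Mansour, "Improved regret in adversarial MDPs via model-free self-normalized policy optimization," arXiv:2611.36067.

[9] H. Liu, C.-Y. Wei, and H. Zhou, "A computationally efficient and rate-optimal algorithm for adversarial linear MDPs with (aggregate) bandit feedback," arXiv:2610.30801.

[10] H. Luo, C.-Y. Wei, and C.-W. Lee, "Policy optimization in adversarial MDPs: Improved exploration via dilated bonuses," *NeurIPS*, 2021.

[11] Z. Song and W. Sun, "Efficient model-free reinforcement learning in metric spaces," arXiv:1905.00475.

[12] S. Sinclair, S. Banerjee, and C. L. Yu, "Adaptive discretization for episodic reinforcement learning in metric spaces," *Proc. ACM Meas. Anal. Comput. Syst.*, 2019.

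[13] T. Cao and A. Krishnamurthy, "Provably adaptive reinforcement learning in metric spaces," *NeurIPS*, 2020.

[14] S. Sinclair, T. Wang, G. Jain, S. Banerjee, and C. L. Yu, "Adaptive discretization for model-based reinforcement learning," *NeurIPS*, 2020.

[15] O. D. Domingues, P. Ménard, M. Pirotta, E. Kaufmann, and M. Valko, "Kernel-based reinforcement learning: A finite-time analysis," *ICML*, 2021.

[16] D. Maran, A. M. Metelli, M. Papini, and M. Restelli, "No-regret reinforcement learning in smooth MDPs," *ICML*, 2024.

[17] R. Kleinberg, "Nearly tight bounds for the continuum-armed bandit problem," *NeurIPS*, 2004.

[18] A. Slivkins, "Contextual bandits with similarity information," *JMLR*, 2014.

[19] A. Ng, D. Harada, and S. Russell, "Policy invariance under reward transformations," *ICML*, 1999.

[20] Y. Jin and A. Sidford, "Efficiently solving MDPs with stochastic mirror descent," *ICML*, 2020.

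[21] U. Syed and R. Schapire, "A game-theoretic approach to apprenticeship learning," *NeurIPS*, 2007.

[22] W. Sun, A. Vemula, B. Boots, and J. A. Bagnell, "Provably efficient imitation learning from observation alone," *ICML*, 2019.

[23] R. M. Dudley, "The speed of mean Glivenko–Cantelli convergence," *Ann. Math. Statist.*, 1969.

[24] J. Bentley and J. Saxe, "Decomposable searching problems I: Static-to-dynamic transformation," *J. Algorithms*, 1980.

[25] B. Awerbuch and R. Kleinberg, "Adaptive routing with end-to-end feedback," *STOC*, 2004.

[26] N. Cesa-Bianchi and G. Lugosi, *Prediction, Learning, and Games*. Cambridge University Press, 2006.

[27] M. Zinkevich, "Online convex programming and generalized infinitesimal gradient ascent," *ICML*, 2003.

## Appendix A. Proofs for Sampling and Substitute Values

### A. Proof for Lemma 1

(a) Let $X_j=S_{2^{-j}}\times A_{2^{-j}}$ for $1\le j\le J$, and let $X_0=\{x^0\}$ be a single point. Give each $z\in X_j$ a parent $\operatorname{par}_j(z)\in X_{j-1}$ within distance $2^{1-j}$. Each $x\in\hat X$ then has a chain of ancestors $x=x^J,x^{J-1},\dots,x^0$.

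Use coordinates $(j,z)$ with $1\le j\le J$ and $z\in X_j$. For a 1-Lipschitz $f$, define
$$\phi(x)_{j,z}=J^{-1/2}\mathbf 1\{x^j=z\},\qquad(\theta_f)_{j,z}=J^{1/2}\big(f(z)-f(\operatorname{par}_j(z))\big).$$
Then $|\phi(x)|_2=1$ and $\theta_f\cdot\phi(x)=f(x)-f(x^0)$. Since $d\ge2$,
$$|\theta_f|_2^2\le J\sum_{j=1}^Jc_02^{jd}4^{1-j}\le4c_0J^22^{J(d-2)}\le\varepsilon^2n=\Gamma^2.$$
Let $\Theta$ be the set of all $\theta_f$. The restrictions of 1-Lipschitz functions to the finite set $\bigcup_jX_j$ form a polyhedron. The set $\Theta$ is a bounded linear image of it, hence a polytope.

(b) By (a), the norm in question is at most $\Gamma|Z|_2$, where
$$Z=\sum_iw_i\big(\phi(z_i)-\langle p_i,\phi\rangle\big).$$
The summands are martingale differences, so $\mathbb E|Z|_2^2\le\sum_iw_i^2$. Jensen's inequality gives the claim.

For points of $X$, apply the same argument to $[z_i]$ and the rounded laws, in the filtration of the original points. Rounding moves each of $\sum_iw_i\delta_{z_i}$ and $\sum_iw_ip_i$ by at most $\varepsilon$. For points of $S$, identify $S$ with $S\times\{a_0\}$ for a fixed $a_0\in A_\varepsilon$. ∎

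### B. Proof for Lemma 2

By (4) and $u_{H+1}=0$,
$$\sum_h\langle\mu_h,y_h-\ell_h\rangle=\sum_{h=2}^H\langle\mu_{h-1}P_{h-1},u_h\rangle-\sum_{h=1}^H\langle\operatorname{st}(\mu_h),u_h\rangle=\sum_h\langle\Delta_h(\mu),u_h\rangle-\langle P_0,u_1\rangle .$$
The same computation applies to $q^\pi$, whose residuals vanish. Subtracting the two equations proves the lemma. ∎

## Appendix B. Proofs for Playing a Plan

### A. Proof for Lemma 3

Fix $h$ and condition on $\pi_1,\dots,\pi_{h-1}$. Let $\nu$ be the law of the state at step $h$, and let $\nu'$ be its rounding. Write $e_g=\|q_g^\pi-\mu_g\|$ and $e_0=0$. By Assumption 1,
$$\|\nu'-\operatorname{st}(\mu_h)\|\le\varepsilon+\|\nu-\mu_{h-1}P_{h-1}\|+D_h(\mu)\le\varepsilon+Le_{h-1}+D_h(\mu).\tag{10}$$

Let $f_i$ be a 1-Lipschitz function with $\theta_i=\theta_{f_i}$. The function $g_i(s)=\min_{a\in A_\varepsilon}f_i(s,a)$ is also 1-Lipschitz. We have $f_i(z_i)=g_i([s_i])$, and $f_i(s,a)\ge g_i(s)$ on $\hat X$. Since $s_i$ is independent of $\theta_i$,
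$$\mathbb E[\theta_i\cdot\zeta_i\mid\theta_i]=\langle\nu',g_i\rangle-\langle\mu_h,f_i\rangle\le\langle\nu'-\operatorname{st}(\mu_h),g_i\rangle\le\|\nu'-\operatorname{st}(\mu_h)\|.$$
Lemma 1(a) and (3) therefore give
$$\mathbb E\Big\|\frac1m\sum_i\delta_{z_i}-\mu_h\Big\|=\frac1m\,\mathbb E\max_{\theta\in\Theta}\sum_i\theta\cdot\zeta_i\le\|\nu'-\operatorname{st}(\mu_h)\|+\frac{2\Gamma}{\sqrt m}.$$

The conditional law $p_i$ of $z_i$ is that of $([s],\sigma_i(s))$ with $s\sim\nu$. So $\frac1m\sum_ip_i$ is $q_h^\pi$ with the state rounded, and it is within $\varepsilon$ of $q_h^\pi$. By Lemma 1(b), its expected distance from $\frac1m\sum_i\delta_{z_i}$ is at most $\Gamma/\sqrt m$. Combining these bounds with (10) and removing the conditioning,
$$\mathbb Ee_h\le L\,\mathbb Ee_{h-1}+D_h(\mu)+2\varepsilon+3\Gamma/\sqrt m .$$
Induction on $h$ completes the proof. ∎

### B. Proof for Lemma 4

The index $k_{j+1}$ is a function of $k_j$, and $k_{j+1}\le k_j$. So $\xi^{k,j}$ depends only on $k_j$ and is known at the start of block $k_j$. The sum $\sum_j\alpha_j\xi^{k,j}$ telescopes to $\lambda_0\bar\mu^{k,0}=\mu^k$. Each $\xi^{k,j}_h$ has total mass one.

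The plans averaged in $\bar\mu^{k,j}$ have indices in $(k-2^{j+1},k]$. For $j<J$, any two indices used at levels $j$ and $j+1$ thus differ by less than $2^{j+2}$. By (5),
$$\bar\mu^{k,j}\ge e^{-2^{j-1}\varepsilon}\bar\mu^{k,j+1}\ge(1-\alpha_j)\bar\mu^{k,j+1}\ge\frac{\lambda_{j+1}}{\lambda_j}\bar\mu^{k,j+1}.$$
The last step uses $\lambda_{j+1}/\lambda_j=1-\alpha_j/\lambda_j$ and $\lambda_j\le1$. Hence $\xi^{k,j}\ge0$. In the same way,
$$\mu^k\le e^{2^{J+1}\varepsilon/8}\bar\mu^{k,J}=e^{1/4}\xi^{k,J}\le 2\xi^{k,J}.\qquad∎$$

### C. Proof for Lemma 5

Level $j$ is trained $\lceil K/2^j\rceil\le2K/2^j$ times. Each call uses $H\alpha_jn\le2^jH\varepsilon n$ episodes. By (1), the total is at most $2(J+1)H\varepsilon nK\le2JH\varepsilon T$.

Fix $j$. Each value of $k_j$ occurs for at most $2^j$ blocks. The averaging ranges for different values of $k_j$ are disjoint, and they contain fewer than $2^j$ negative indices in total. Since $D_g$ is convex and lies in $[0,1]$, and since $2^j\le\varepsilon K$,
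$$\frac1K\sum_k\mathbb ED_g(\bar\mu^{k,j})\le\bar D_g+\varepsilon.\tag{11}$$

Apply Lemma 3 conditionally on the history before each call. This gives
$$\mathbb Ee_h^{k,j}\le\sum_{g\le h}L^{h-g}\Big(\mathbb ED_g(\xi^{k,j})+2\varepsilon+\frac{3\varepsilon}{\sqrt{\alpha_j}}\Big).\tag{12}$$
For $j=J$, average over $k$ and use (11). Since $1+2+3\sqrt2\le8$, the first inequality follows.

For $j<J$, the residual is affine, so (6) gives
$$\alpha_jD_g(\xi^{k,j})\le D_g(\bar\mu^{k,j})+D_g(\bar\mu^{k,j+1}).$$
Multiply (12) by $\alpha_j$, sum over $j$, and average over $k$. By (11), the bracket becomes at most
$$(2J+1)(\bar D_g+\varepsilon)+2\varepsilon+3(J+1)\varepsilon\le3J(\bar D_g+8\varepsilon).$$
This proves the second inequality. ∎

## Appendix C. Proofs for LSV with Bootstrapping

For the analysis, all $K$ blocks are run to completion, with zero losses after episode $T$. This does not change the regret. The schedule of training and play episodes is deterministic, so each $\bar\ell_h^k$ is a fixed $L$-Lipschitz function.

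### A. Proof for Lemma 6

Drop the block index, and write $e_h=e_h^{k,J}$. The policies are fixed during play. So, under $\mathbb E_k$, the labeled state-action trajectories are independent of each other and of the random order.

In either batch, $\langle\xi_h^{k,J},b_h\rangle$ is the distance between $\xi_h^{k,J}$ and the empirical law of $n$ independent draws from $q_h^{\pi^{k,J}}$. By Lemma 1(b), its expectation is at most $e_h+3\varepsilon$. Since $\mu_h\le2\xi_h^{k,J}$,
$$\mathbb E_k\langle\mu_h,b_h\rangle\le2e_h+6\varepsilon.\tag{13}$$

(a) Consider the first batch and $1\le h<H$. Let $w_i=\sum_x\mu_h(x)\gamma_h(x,i)$. These weights sum to one and are at most $2/n$, so $|w|_2\le\sqrt{2/n}$. We have
$$\hat\nu_{h+1}-\mu_hP_h=\sum_iw_i\big(\delta_{s_{i,h+1}}-P_h(x_{i,h})\big)+\sum_{x,i}\mu_h(x)\gamma_h(x,i)\big(P_h(x_{i,h})-P_h(x)\big).$$
Given the pairs at step $h$, the weights are fixed and the next states are independent with laws $P_h(x_{i,h})$. By Lemma 1(b), the first sum has expected norm at most $(2+\sqrt2)\varepsilon$. The second sum has norm at most $L\langle\mu_h,b_h\rangle$. With (13),
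$$\mathbb E_k\|\hat\nu_{h+1}-\mu_hP_h\|\le2Le_h+10L\varepsilon.\tag{14}$$
This also holds for $h=0$, directly by Lemma 1(b).

Since $S$ has diameter at most one, every 1-Lipschitz function can be shifted into $[0,1]$. So the maximum in (8) equals $\|\hat\nu_h-\operatorname{st}(\mu_h)\|$. Two uses of the triangle inequality give
$$\langle\Delta_h(\mu),f_h\rangle\ge D_h(\mu)-2\|\hat\nu_h-\mu_{h-1}P_{h-1}\|.$$
Multiplying by $\Lambda_h$ and applying (14) proves (a).

(b), (c) Condition also on the state-action trajectories of the first batch and on the step-$h$ pairs of the second. This fixes $u$ and $y_h$, as well as $\gamma_h$ and $b_h$ for the second batch. Each label still occupies a uniformly random episode of play. Hence $c_{i,h}+u_{h+1}(s_{i,h+1})$ has conditional mean $Q_h(x_{i,h})$, where
$$Q_h=\bar\ell_h+P_hu_{h+1}.$$
The function $Q_h$ is $M_h$-Lipschitz, so
$$\Big|\sum_i\gamma_h(x,i)Q_h(x_{i,h})-Q_h(x)\Big|\le M_hb_h(x).$$
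The conditional mean of $\hat y_h(x)$ therefore lies between $y_h(x)-2M_hb_h(x)$ and $y_h(x)$. The upper bound gives (b). The lower bound and (13) give (c). ∎

### B. Proof for Theorem 1

Fix a policy $\pi$. Let $\hat q_h$ be the rounding of $q_h^\pi$ to $\hat X$.

*Step 1: the first term of Lemma 2.* Apply (2) with $B=3\Lambda_1$. Since $K\ge\varepsilon^{-2}$,
$$\frac1K\sum_k\langle\mu_h^k-\hat q_h,\hat y_h^k\rangle\le\Lambda_1\varepsilon(24\ln N+1).$$
The function $y_h^k$ is $2\Lambda_1$-Lipschitz, so $\langle\hat q_h-q_h^\pi,y_h^k\rangle\le2\Lambda_1\varepsilon$. Now write
$$\langle\mu_h^k-q_h^\pi,y_h^k\rangle=\langle\mu_h^k,y_h^k-\hat y_h^k\rangle+\langle\mu_h^k-\hat q_h,\hat y_h^k\rangle+\langle\hat q_h,\hat y_h^k-y_h^k\rangle+\langle\hat q_h-q_h^\pi,y_h^k\rangle .$$
Lemmas 6(c) and 5 bound the first summand. The third has nonpositive expectation by Lemma 6(b). Thus
$$\frac1K\sum_k\mathbb E\langle\mu_h^k-q_h^\pi,y_h^k\rangle\le4M_hF_h+\Lambda_1\varepsilon(24\ln N+15).\tag{15}$$

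*Step 2: the second term of Lemma 2.* Sum Lemma 6(a) over $h$. Using Lemma 5 and $L\Lambda_{h+1}\le M_h$,
$$\frac1K\sum_{k,h}\mathbb E\langle\Delta_h(\mu^k),u_h^k\rangle\ge\sum_h\big(\Lambda_h\bar D_h-4M_hF_h\big)-20HL\Lambda_1\varepsilon.\tag{16}$$

*Step 3: from plans to policies.* Let $q_h^k=\sum_j\alpha_jq_h^{\pi^{k,j}}$. Because the order is uniformly random, the expected regret against $\pi$ in the play episodes of block $k$ is
$$4n\sum_h\mathbb E\langle q_h^k-q_h^\pi,\bar\ell_h^k\rangle .$$
By Lemmas 4 and 5,
$$\frac1K\sum_k\mathbb E\langle q_h^k-\mu_h^k,\bar\ell_h^k\rangle\le3JLF_h.\tag{17}$$

*Step 4: the defects cancel.* Lemma 2 and (15)–(17) give
$$\frac1K\sum_{k,h}\mathbb E\langle q_h^k-q_h^\pi,\bar\ell_h^k\rangle\le\sum_h(8M_h+3JL)F_h-\sum_h\Lambda_h\bar D_h+H\Lambda_1\varepsilon(24\ln N+35L).$$
Unrolling (7) yields $\Lambda_g=\sum_{h\ge g}L^{h-g}(8M_h+3JL)$. By the definition of $F_h$,
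$$\sum_h(8M_h+3JL)F_h=\sum_g\Lambda_g(\bar D_g+8\varepsilon).$$
So the expected regret per play episode is at most $H\Lambda_1\varepsilon(24\ln N+43L)$.

There are at most $2T$ play episodes. Each training episode contributes at most $H$. The bound does not depend on $\pi$, so Lemma 5 gives
$$R_T\le2H\Lambda_1\varepsilon T(24\ln N+43L)+2JH^2\varepsilon T.\tag{18}$$

*Step 5: the parameters.* By (7), $\Lambda_h=9L\Lambda_{h+1}+(3J+8)L$, so $\Lambda_1\le2J(9L)^H$. Also, $N\le T$ and $J+1\le\log_2T$. The maximality of $J$ gives
$$T<4^{J+2}n(J+1)\le32c_0(J+1)^22^{(J+1)(d+2)}.$$
Since $d+2\ge4$, it follows that
$$\varepsilon\le5\sqrt{J+1}\,(c_0/T)^{1/(d+2)}.$$
Substituting these bounds into (18) proves the theorem.

If no admissible $J$ exists, the same calculation with $J=0$ gives $1\le5(c_0/T)^{1/(d+2)}$. The theorem then follows from $R_T\le HT$. ∎

## Appendix D. Proof for Proposition 1

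(a) Let all transitions be constant, and let the losses after the first step be zero. Put $m=\max\{2,\lceil T^{1/(d+2)}\rceil\}$ and $\delta=1/(4m)$. Partition $S$ and $A$ into cubes of side $1/m$. The initial state is uniform on the $m^{d_S}$ centers of the state cubes.

For each state cube $i$, draw an action cube $v_i$ uniformly and independently. Let $z_i$ be the center of their product. Observations are Bernoulli with the 1-Lipschitz mean
$$\ell(x)=\tfrac12-\tfrac12\max_i\big(2\delta-\rho(x,z_i)\big)_+ .$$
In state $i$, every action outside $v_i$ has regret $\delta$.

Fix $i$ and the cubes of the other states. Let $\mathbb P_0$ be the law of the interaction when the bump at state $i$ is removed, and let $\mathbb P_v$ be its law when $v_i=v$. Let $N_v$ count the episodes with state $i$ and an action in $v$. Each such episode contributes at most $4\delta^2$ to $\mathrm{KL}(\mathbb P_0\|\mathbb P_v)$, and the others contribute nothing. By Pinsker's inequality, the total variation distance is at most $\sqrt{2\delta^2\mathbb E_0N_v}$.

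We have $\sum_v\mathbb E_0N_v=T/m^{d_S}$, and each initial state is independent of the past. Average over $v$ and apply Jensen's inequality. In any episode, given that the state is $i$, the probability of choosing an action in $v_i$ is at most
$$m^{-d_A}+\sqrt{2\delta^2T/m^d}\le\tfrac12+\tfrac1{\sqrt8}.$$
The average regret is therefore at least $\delta T(\frac12-\frac1{\sqrt8})\ge T/(28m)$. The claim follows from $m\le2T^{1/(d+2)}$.

(b) Let $r=L^{-(H-2)}$. Since $4Tr\le1$, the action space contains $2T$ disjoint open intervals of radius $r$. Let $z$ be the center of a uniformly random one. The dynamics are
$$s_1=0,\qquad s_2=(r-|a_1-z|)_+,\qquad s_{h+1}=\min\{1,Ls_h\}\quad(h\ge2).$$
The only loss is $1-s_H$, at step $H$. Assumption 1 holds, and the action $a_1=z$ has loss zero.

Until the learner hits the chosen interval, it has loss one and its observations do not depend on $z$. In $T$ episodes it can try at most $T$ of the $2T$ intervals. So with probability at least $1/2$ it never hits, and the expected regret is at least $T/2$. ∎
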